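# Patchwork: Pseudorandom Gaussian Projections in $n^{3/2+\varepsilon}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features, sketches and frozen network layers multiply every input by a Gaussian matrix, at quadratic cost. Structured replacements are faster, but each use of them needs its own proof. We propose Patchwork, a replacement that works for all efficient algorithms at once. Under the planted clique conjecture, it samples an $n\times n$ matrix that no polynomial-time test can tell from a Gaussian one, even with every entry in view. The matrix comes with a linear circuit of size $n^{3/2+\varepsilon}$ that applies it up to error $\exp(-n^{\Omega(1)})$.

It follows that $m$ random features in $d$ dimensions can be evaluated with $O(md^{1/2+\varepsilon})$ operations, with no efficiently detectable change in behavior. The same bound holds for random rotations. It also follows that fast linear transforms are hard to learn: given a transform with $n^{3/2+\varepsilon}$ gates, no efficient algorithm finds one with $o(n^2/\log n)$ gates that improves on the error of the zero map by a constant factor.

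## 1 Introduction

Many learning methods begin by drawing a matrix $G$ with independent $\mathcal N(0,1)$ entries. Random feature models (Rahimi and Recht, 2007) predict with
$$x\mapsto\langle w,\psi(Gx)\rangle ,$$
where $\psi$ acts coordinatewise. Sketching, hashing and quantization often start in the same way. The matrix is drawn once, but the product $Gx$ is paid for on every input.

A Gaussian matrix has too much entropy to be applied quickly. An efficient algorithm, however, does not need its matrix to be Gaussian. It only needs to be unable to notice the difference. A matrix that looks random and has a hidden fast circuit is called *trapdoored* (Vaikuntanathan and Zamir, 2025; Braverman and Newman, 2025). Over finite fields such matrices follow from standard assumptions. Over the reals, where learning algorithms work, the published construction rests on a new conjecture asserting its own pseudorandomness. This leaves the question of whether a standard assumption gives real trapdoored matrices with polynomial savings. We show that planted clique gives a saving of almost $\sqrt n$.

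**Theorem 1.** *Assume the planted clique conjecture (Conjecture 2). Fix $\varepsilon\in(0,\frac12)$ and $C\ge1$. There is a randomized polynomial-time algorithm that outputs a matrix $A\in\mathbb R^{n\times n}$ and a linear circuit computing a matrix $W$, with the following properties.*

1. *For large $n$, the circuit has at most $n^{3/2+\varepsilon}$ gates.*
2. *For large $n$, $\|A-W\|_F\le\exp(-n^{\varepsilon/7})$ with probability at least $1-e^{-n}$.*
3. *Every polynomial-size test distinguishes $A$ from $G$ with advantage at most $n^{-C}$, for all large $n$.*

The theorem does not reach the almost linear cost known over finite fields. The sampler's running time is also a large polynomial, so the gain is at prediction time.

## 2 Related Work

We compare methods by the cost of one product with an $n\times n$ matrix and by what they guarantee.

**Structured Projections.** Ailon and Chazelle (2009) used randomized Hadamard transforms for dimension reduction. Fastfood (Le, Sarlós and Smola, 2013) uses Hadamard and random diagonal matrices in place of a Gaussian matrix in kernel expansions. Yu et al. (2016) give an orthogonal variant, and Mahabadi, Silwal and Wagner (2026) give a sharper analysis. These results preserve specific properties of $G$, and the matrices need not look Gaussian. In a Fastfood block, for instance, the angle between rows $i$ and $j$ depends only on $i\oplus j$.

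**Trapdoored Matrices.** The finite-field constructions add a sparse matrix to a low-rank one and appeal to learning parity with noise. The direct real analogue is exposed by its singular values. Vaikuntanathan and Zamir (2025) instead conjecture that a short Kac walk, a product of random plane rotations, looks like a uniformly random rotation. Pillai, Smith and Vaikuntanathan (2026) study this conjecture. We use Kac's walk too, but only through its spectral gap, which is a theorem.

**Planted Clique.** The conjecture goes back to Jerrum (1992) and Kučera (1995). It is a standard source of lower bounds in statistics (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). Building on Hirahara and Shimizu (2024), Nagda and Raghavendra (2025) showed that under the conjecture low-degree polynomials are the best efficient distinguishers. They also reweight the planted distribution to remove its low-degree advantage. Our Theorem 5 is a Gaussian version of their first result and follows their amplification strategy.

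**Patchwork.** We start from a Gaussian matrix. In each round we shrink it slightly and add a small patch in a random place. After $n^{1+O(\varepsilon)}$ rounds the initial matrix has faded, and only the cheap operations remain. Each patch is a randomized Hadamard matrix, which, as in Fastfood, stands in for a dense Gaussian block at almost linear cost.

The difficulty is that every patch leaves a small detectable bias, and the biases accumulate. We remove them with only $O(\sqrt n)$ gates per round, by making a few random moves whose acceptance depends on the current matrix. Plane rotations remove the bias in the singular vectors. Changes to single entries remove the bias in the singular values. The second kind of move is weaker by a factor $\sqrt n$, and the Hadamard pattern makes the second kind of bias smaller by the same factor.

| Method | Cost | Indistinguishable from | Assumption |
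|---|---|---|---|
| Dense matrix | $n^2$ | Gaussian | none |
| Fastfood | $n\log n$ | not pseudorandom | none |
| Recursive low rank plus sparse | $n^{1+\varepsilon}$ | uniform over a finite field | parity with noise |
| Kac's walk | $n\,\mathrm{polylog}\,n$ | Haar | its own pseudorandomness |
| Patchwork | $n^{3/2+\varepsilon}$ | Gaussian or Haar | planted clique |

## 3 Gaussian Space and Planted Cliques

### 3.1 Basics

A *linear circuit* is a sequence of gates, each forming a real linear combination of two inputs or earlier gates. Its size is the number of gates.

A *test* is a polynomial-size randomized Boolean circuit with one output bit. We identify it with its acceptance probability $f$, and write $\nu f$ for the mean of $f$ under a law $\nu$. Its advantage between $\nu$ and $\nu'$ is $|\nu f-\nu'f|$.

Tests read real entries after randomized rounding to polynomially many bits, so they are $2^{\mathrm{poly}(n)}$-Lipschitz. We describe our procedures in exact arithmetic. They perform polynomially many stable operations, and each comparison either has slack or is made against a fresh uniform variable. Polynomially many bits therefore simulate them with exponentially small error in all acceptance probabilities.

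Let $\gamma$ be the law of $G\in\mathbb R^{n\times n}$. Norms and inner products of functions are those of $L^2(\gamma)$. We write $f_j$ for the degree-$j$ Hermite component of $f$, and $f_{\le D}=\sum_{j\le D}f_j$. The noise operator
$$U_\rho f(Y)=\mathbb E f\big(\rho Y+\sqrt{1-\rho^2}\,G\big)$$
multiplies $f_j$ by $\rho^j$. We use four published facts.

- **Hypercontractivity** (see O'Donnell, 2014). A polynomial $p$ of degree at most $D$ in independent standard Gaussians satisfies $\|p\|_r\le(r-1)^{D/2}\|p\|_2$ for $r\ge2$.
- **Reverse hypercontractivity** (Borell, 1982). Let $X,X'$ be standard Gaussian vectors with coordinatewise correlation $\rho\in[0,\frac12]$. Then $\Pr[X\in\mathcal F,X'\in\mathcal E]\ge\Pr[X\in\mathcal F]^2\Pr[X'\in\mathcal E]^2$.
- **Kac's gap** (Maslen, 2003; Carlen, Carvalho and Loss, 2003). Consider the walk on $SO(n)$ that rotates a uniformly chosen coordinate plane by a uniform angle. Its $L^2$ spectral gap is $\frac{n+2}{2n(n-1)}\ge\frac1{2n}$.
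- **Weingarten's formula** (Collins and Śniady, 2006). For $Q$ Haar distributed on $O(n)$ and fixed $q$,
$$\mathbb E\prod_{t=1}^{2q}Q_{i_tj_t}=\sum_{\pi,\tau}\delta_\pi(i)\,\delta_\tau(j)\,\mathrm{Wg}(\pi,\tau),\qquad \mathrm{Wg}(\pi,\tau)=n^{-q}\big(1_{\pi=\tau}+O(1/n)\big).$$
Here $\pi,\tau$ range over pairings of $\{1,\dots,2q\}$, and $\delta_\pi(i)$ indicates that $i$ is constant on each pair of $\pi$.

A polynomial of degree less than $n$ in the entries of $Q$ has the same mean on $SO(n)$ as on $O(n)$. Indeed, each monomial misses a row, whose sign can be flipped.

### 3.2 Cliques in Gaussian Noise

**Conjecture 2 (Planted Clique).** *Fix $\delta\in(0,\frac12)$ and let $k=\lfloor n^{1/2-\delta}\rfloor$. For all large $n$, any given test has advantage at most $\frac12$ between $\mathcal G(n,\frac12)$ and the same graph with a clique added on a uniformly random $k$-set.*

We state the conjecture for circuits, as is usual in cryptography. The reduction behind Theorem 1 is uniform, so that theorem also holds with algorithms in place of circuits in both hypothesis and conclusion.

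Fix a rational $\delta\in(\varepsilon/7,\varepsilon/6)$ and set
$$k=\lfloor n^{1/2-\delta}\rfloor,\quad \sigma=n^{-\delta},\quad a=\frac{k(k-1)}{n^2},\quad \eta=a\sigma^2,\quad c=\sqrt{1-\eta},\quad \zeta=\eta n .$$
Note that $\zeta\le\sigma^2k^2/n\le\sigma^2$. Throughout, $n$ is large, and implied constants may depend on $\delta$, $C$ and fixed degrees.

Let $I$ be a uniformly random $k$-set. Let $J$ be the adjacency matrix of the clique on $I$, so that $\|J\|_F^2=an^2$. Let $\nu_\theta$ be the law of
$$\sqrt{1-a\theta^2}\;G+\theta J .$$
This family is closed under noise:
$$\nu_\theta(U_\rho f)=\nu_{\rho\theta}f.\tag{1}$$

The next lemma uses the rejection sampling and cloning reductions of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

**Lemma 3.** *Let $\theta_0=1/\ln n$. Under Conjecture 2, no test has advantage at least $\frac23$ between $\nu_{\theta_0}$ and $\gamma$ for infinitely many $n$.*

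*Proof.* Put $c_0=\sqrt{1-a\theta_0^2}$ and $\mu=\sqrt2\,\theta_0/c_0$. Let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. Given a graph, for each $i<j$ draw $X_{ij}\sim\varphi_\mu$ if $ij$ is an edge. Otherwise draw it from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, by rejection from $\varphi_0$.

The negative part of $2\varphi_0-\varphi_\mu$ has mass at most $\Pr[\mathcal N(\mu,1)>(\ln2)/\mu]=n^{-\omega(1)}$. So a pair that is an edge with probability $\frac12$ yields $\mathcal N(0,1)$, up to total variation $n^{-\omega(1)}$.

With fresh standard Gaussians $Z_{ij}$, set $Y_{ij}=(X_{ij}+Z_{ij})/\sqrt2$ and $Y_{ji}=(X_{ij}-Z_{ij})/\sqrt2$. Fill the diagonal with fresh standard Gaussians. Up to total variation $o(1)$, the matrix $c_0Y$ has law $\nu_{\theta_0}$ in the planted case and the law of $c_0G$ otherwise. The relative entropy of $c_0G$ with respect to $G$ is $O(n^2a^2)=o(1)$. A test as in the statement would thus detect the clique with advantage $\frac23-o(1)$. ∎

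For a random matrix $X$ with $\|X\|_F^2=an^2$, let $L^X$ denote the density of $cG+\sigma X$ with respect to $\gamma$. Write $\mathrm{He}_j$ for the monic Hermite polynomials.

**Lemma 4.** *Let $X'$ be an independent copy of $X$, and let $x=\sigma^2\operatorname{tr}(X^\top X')$. There are polynomials $R_j$, depending only on $j$, such that*
$$\|L^X_j\|^2=\frac{\zeta^j}{j!}\,\mathbb E\,\mathrm{He}_j(x/\zeta)+\eta^2\,\mathbb E R_j(x,\zeta^2,\eta^2).\tag{2}$$
*If $|X_{ij}|=J_{ij}$ for all $i,j$, then $\|L^X_{\le D}-1\|=O(\sigma)$ for each fixed $D$.*

*Proof.* Let $p,p'$ be the densities of $\mathcal N(m,1-u)$ and $\mathcal N(m',1-u')$, with $u,u'\in[0,1)$. Completing the square gives
$$\int\frac{pp'}{\varphi_0}=(1-uu')^{-1/2}\exp\frac{2mm'-u'm^2-um'^2}{2(1-uu')}.$$
Given $X'$, the operator $U_t$ changes the mean to $t\sigma X'$ and the entry variance to $1-t^2\eta$. Apply the formula to each entry and use $\|\sigma X\|_F^2=\eta n^2$. This gives
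$$\sum_jt^j\|L_j^X\|^2=\langle L^X,U_tL^X\rangle=\mathbb E\left[(1-t^2\eta^2)^{-n^2/2}\exp\frac{tx-t^2\zeta^2}{1-t^2\eta^2}\right].$$
The logarithm of the expression in brackets is
$$\frac{tx-t^2\zeta^2}{1-t^2\eta^2}+\frac{\zeta^2}{2}\sum_{i\ge1}\frac{t^{2i}\eta^{2i-2}}{i}.$$
Its coefficients in $t$ are polynomials in $x,\zeta^2,\eta^2$. Modulo $\eta^2$ it equals $tx-t^2\zeta^2/2$, whose exponential is $\sum_j(t\zeta)^j\mathrm{He}_j(x/\zeta)/j!$. Since $x$ is bounded, we may compare coefficients, and (2) follows.

If $|X_{ij}|=J_{ij}$, then $|x|\le\sigma^2|I\cap I'|^2$. The $r$th factorial moment of $|I\cap I'|$ is at most $(k^2/n)^r\le1$. Hence $\mathbb E|x|^r=O(\sigma^{2r})$ for each fixed $r$. As $\zeta,\eta\le\sigma^2$, equation (2) gives $\|L_j^X\|^2=O(\sigma^2)$ for $1\le j\le D$. ∎

### 3.3 Tests See Only Low Degrees

We will plant more than $n$ times, so a constant bound on the advantage is not enough. The next theorem determines the advantage to any polynomial accuracy. It is essential that $D$ does not depend on the size of the test.

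**Theorem 5.** *Assume Conjecture 2. Fix $B\ge1$ and let $D=\lceil(6B+5)/\delta\rceil$. Every test $f$ satisfies, for all large $n$,*
$$\big|\nu_\sigma f-\langle f,L^J_{\le D}\rangle\big|\le n^{-B}.$$

*Proof.* Put $\xi=n^{-B}$, and suppose that the bound fails for infinitely many $n$. Applying one random permutation to both rows and columns changes neither term. We may therefore assume that $f$ is invariant under these relabelings.

**Amplification.** Let $\theta=\theta_0/2$ and $\rho=\sigma/\theta\le n^{-\delta/2}$. Set $h=f-f_{\le D}$ and $g=U_\rho h$. Then $\|g\|\le\rho^D$, while by (1)
$$|\nu_\theta g|=|\nu_\sigma h|=\big|\nu_\sigma f-\langle f,L^J_{\le D}\rangle\big|>\xi.$$
Jensen's inequality, hypercontractivity and Lemma 4 give
$$\nu_\theta(g^2)\le\nu_\sigma(h^2)\le2+2\langle (f_{\le D})^2,L^J_{\le2D}\rangle\le2+2\cdot3^D\|L^J_{\le2D}\|=O(1).$$
By Cauchy–Schwarz, the set $\mathcal E=\{|g|\ge\xi/2\}$ has $\nu_\theta(\mathcal E)=\Omega(\xi^2)\ge\xi^2/n$. This set is invariant under relabeling, so the same bound holds conditionally on each value of $I$.

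**From rare to typical inputs.** Condition on $I$. Let $Y\sim\nu_{\theta_0}$ and $Y'=\frac12Y+\frac{\sqrt3}2G'$ with a fresh Gaussian matrix $G'$, so that $Y'\sim\nu_\theta$. After centering and scaling, $Y$ and $Y'$ have coordinatewise correlation at most $\frac12$. Put $q=\xi^4/n^3$ and
$$\mathcal F=\{y:\Pr[Y'\in\mathcal E\mid Y=y]<q\}.$$
Reverse hypercontractivity gives
$$q\Pr[Y\in\mathcal F]\ge\Pr[Y\in\mathcal F,\,Y'\in\mathcal E]\ge\Pr[Y\in\mathcal F]^2\,\xi^4/n^2 .$$
Hence $\Pr[Y\in\mathcal F]\le1/n$.

**The distinguisher.** Given $Y$, draw $\lceil n/q\rceil$ conditionally independent copies of $Y'$. Estimate $g$ at each copy to within $\xi/8$. Accept if some estimate has magnitude at least $3\xi/8$.

The estimates take polynomial time. The value $U_\rho f(Y')$ is the mean of a bounded variable that we can sample. Each of the $n^{O(D)}$ Hermite coefficients of $f_{\le D}$ is the mean of a samplable variable of variance at most one. With probability $1-o(1)$ all entries of all copies have magnitude at most $n$, and then the basis polynomials have magnitude $n^{O(D)}$. So polynomially many samples make all estimates accurate with probability $1-o(1)$.

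Under $\nu_{\theta_0}$, some copy lies in $\mathcal E$ with probability $1-o(1)$, and we accept. Under $\gamma$, each copy has law $\gamma$, and acceptance requires $|g|\ge\xi/4$ at some copy. By Chebyshev's inequality this has probability at most
$$\lceil n/q\rceil\cdot16\rho^{2D}/\xi^2=O(n^{6B+4-\delta D})=o(1).$$
This contradicts Lemma 3. ∎

From now on $B=C+3$, and $D$ is as in Theorem 5.

## 4 Sampling the Matrix

### 4.1 Hadamard Patches

Choose $\ell$ with $k\le2^\ell<2k$. Draw independent uniform labels $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbb F_2^\ell$. A *patch* is the entrywise product
$$S=J\circ H,\qquad H_{ij}=(-1)^{u_i\cdot v_j}.$$
To multiply a vector $z$ by $S$, sum the coordinates $z_j$, $j\in I$, into buckets according to $v_j$. Apply the fast Hadamard transform of order $2^\ell$. For $i\in I$, read off position $u_i$ and subtract $H_{ii}z_i$. This takes $O(k\log k)$ gates.

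Let $\bar S=QSQ'^\top$, where $Q,Q'$ are independent and Haar distributed on $O(n)$. Define the polynomials
$$L=L^S_{\le D},\qquad\bar L=L^{\bar S}_{\le D}.$$
Rotations preserve Hermite degree. Hence $\bar L$ is the orthogonal projection of $L$ onto the *invariant* polynomials, those unchanged by left and right rotations. Since $D<n$, it does not matter whether we use $O(n)$ or $SO(n)$ here. The bias left by a patch splits as
$$L-1=\Lambda_1+\Lambda_2,\qquad\Lambda_1=L-\bar L,\qquad\Lambda_2=\bar L-1.$$

### 4.2 Patchwork

We use two Markov kernels on matrices.

- $K_1$ chooses rows or columns with equal probability, picks a uniform pair of them, and rotates that pair by a uniform angle.
- $K_2$ picks a uniform entry and replaces it by a fresh standard Gaussian.

Both are reversible for $\gamma$, and both preserve the polynomials of degree at most $D$. On that space, the null space of $\mathrm{Id}-K_1$ consists of the invariant polynomials. That of $\mathrm{Id}-K_2$ consists of the constants. Set
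$$M=\lceil\sqrt n\rceil,\qquad T=\lceil2n^\delta/\eta\rceil=O(n^{1+5\delta}).$$
For $i=1,2$, the polynomial $\Lambda_i$ is orthogonal to the corresponding null space. So there is a unique polynomial $\phi_i$ of degree at most $D$, orthogonal to that null space, with
$$(\mathrm{Id}-K_i)\phi_i=\Lambda_i/M.\tag{3}$$

The move $\mathrm{Steer}(K,\phi,p)$ acts on a matrix $Y$ as follows. It proposes $Y'\sim K(Y,\cdot)$ and replaces $Y$ by $Y'$ with probability
$$\alpha(Y,Y')=\min\left\{1,\frac{(\phi(Y)-\phi(Y'))_+}{\max\{p(Y),1/2\}}\right\}.$$
This is a discrete form of Moser's (1965) method of transporting one density to another by solving a Poisson equation.

**Algorithm.** Draw $G\sim\gamma$ and set $Y=G$. Repeat the following round $T$ times, and output $A=Y$.

1. Draw a fresh patch $S$ and set $Y\leftarrow cY+\sigma S$.
2. For $s=0,\dots,M-1$, apply $\mathrm{Steer}(K_1,\phi_1,L-\frac sM\Lambda_1)$.
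3. For $s=0,\dots,M-1$, apply $\mathrm{Steer}(K_2,\phi_2,\bar L-\frac sM\Lambda_2)$.

**Lemma 6 (Computational Efficiency).** *The algorithm runs in polynomial time. It yields a linear circuit of size $O(n^{3/2+5\delta})$ whose matrix $W$ satisfies $\|A-W\|_F\le e^{-n^\delta}\|G\|_F$.*

*Proof.* The coefficients of $L$ are determined by the moments of $S$ of order at most $D$. Each such moment involves at most $2D$ indices and labels, so it can be computed by enumeration. The kernels act on polynomials of degree at most $D$ by explicit matrices of order $n^{O(D)}$. Linear algebra then gives $\bar L,\phi_1,\phi_2$. Each move evaluates three polynomials.

Record the operations performed on $Y$. Record an accepted change of an entry as the addition of a one-entry matrix, whose value is the new entry minus the old. Every operation is then a scaling by $c$, a plane rotation on one side, or the addition of a fixed matrix. Let $W$ be the result of applying the same operations to the zero matrix. Then $A-W=c^TOGO'$ for orthogonal matrices $O,O'$. Moreover $c^T\le e^{-\eta T/2}\le e^{-n^\delta}$.

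To build the circuit, drop the scalings and multiply each matrix added in round $t$ by $c^{T-t}$. Then process the operations in order.

- A left rotation appends two gates at the outputs.
- A right rotation prepends two gates at the inputs.
- A one-entry matrix costs one gate.
- A patch costs $O(k\log k)$ gates, including the additions to the $k$ outputs it affects.

The total is $O(n+T(M+k\log k))=O(n^{3/2+5\delta})$. ∎

### 4.3 Basic Properties

The spectral gaps say how much bias each kind of move can remove.

**Lemma 7.** *On polynomials of degree at most $D$, the nonzero eigenvalues of $\mathrm{Id}-K_1$ are at least $1/(4n)$. Those of $\mathrm{Id}-K_2$ are at least $1/n^2$.*

*Proof.* Write $K_1=\frac12(K_{\rm row}+K_{\rm col})$. Let $P_{\rm row}$ and $P_{\rm col}$ average over left and right multiplication by $SO(n)$. Apply Kac's gap to $Q\mapsto\phi(QY)$ and integrate over $Y\sim\gamma$. This gives $\mathrm{Id}-K_{\rm row}\succeq(\mathrm{Id}-P_{\rm row})/(2n)$, and the same holds for columns. The two projections commute, so
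$$\mathrm{Id}-K_1\succeq\frac{2\,\mathrm{Id}-P_{\rm row}-P_{\rm col}}{4n}\succeq\frac{\mathrm{Id}-P_{\rm row}P_{\rm col}}{4n}.$$
For $K_2$, a Hermite basis polynomial involving $r$ entries is an eigenfunction of $\mathrm{Id}-K_2$ with eigenvalue $r/n^2$. ∎

The proof of Theorem 10 will show that $M$ moves with gap $\lambda$ remove a bias of norm $O(\sigma M\sqrt\lambda)$. This explains the design.

- **Patches** carry squared norm $n^{1-4\delta}$ and cost $O(\sqrt n)$ gates. A Gaussian matrix has squared norm about $n^2$, which accounts for the exponent $3/2$.
- **Rotations** cost two gates but move $2n$ entries. With $M\approx\sqrt n$ they remove a bias of norm $O(\sigma)$, which covers $\Lambda_1$ by Lemma 4. They cannot affect $\Lambda_2$, since they preserve singular values.
- **Entry changes** can affect any statistic, but $\sqrt n$ of them remove only a bias of norm $O(\sigma/\sqrt n)$.
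- **The Hadamard pattern** spreads a patch over order $k$ singular values. We show next that this brings $\Lambda_2$ within reach of the entry changes.

## 5 Analysis

### 5.1 Small Spectral Bias

**Theorem 8.** $\|\Lambda_1\|=O(\sigma)$ *and* $\|\Lambda_2\|=O(\sigma/\sqrt n)$.

*Proof.* The polynomial $\Lambda_1$ is an orthogonal projection of $L-1$, so the first bound follows from Lemma 4. For the second we apply (2) with $X=\bar S$. We show that the moments of $x/\zeta$ are Gaussian up to $O(k^{-2})$.

**Flatness of a patch.** Let $r(S)=\operatorname{tr}[(SS^\top)^2]/(\operatorname{tr}SS^\top)^2$. We have
$$\operatorname{tr}[(SS^\top)^2]=\sum_{i,i',j,j'\in I}S_{ij}S_{i'j}S_{ij'}S_{i'j'}.$$
At most $2k^3$ terms have $i=i'$ or $j=j'$. Any other term either contains a diagonal entry and vanishes, or has mean
$$\mathbb E(-1)^{(u_i+u_{i'})\cdot(v_j+v_{j'})}=2^{-\ell}\le1/k.$$
Since $\operatorname{tr}SS^\top=k(k-1)$, we obtain
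$$\mathbb E\,r(S)\le\frac{3k^3}{k^2(k-1)^2}\le\frac{12}k.\tag{4}$$

**Moments of the overlap.** Condition on two independent patches $S,S'$, with singular values $s_i$ and $s'_j$. By invariance of Haar measure, $x$ has the law of
$$\sigma^2\sum_{i,j}s_is'_jQ_{ij}Q'_{ij}.$$
Its odd moments vanish. For pairings $\pi,\pi'$ of $\{1,\dots,2q\}$, put
$$w(\pi,\pi')=(an^2)^{-q}\sum_{i\in[n]^{2q}}\delta_\pi(i)\,\delta_{\pi'}(i)\prod_{t=1}^{2q}s_{i_t},$$
and define $w'$ in the same way from $S'$.

The union of $\pi$ and $\pi'$ splits into even cycles, and $w$ is a product over these cycles. A cycle of length $2b$ contributes $\sum_is_i^{2b}/(\sum_is_i^2)^b$. This equals one if $b=1$ and is at most $r(S)\le1$ if $b\ge2$. Hence $w(\pi,\pi)=1$, and $0\le w(\pi,\pi')\le r(S)$ for $\pi\ne\pi'$.

Apply Weingarten's formula to both $Q$ and $Q'$. Since $\sigma^2an^2=\zeta n$,
$$\begin{aligned}
\mathbb E[x^{2q}\mid S,S']&=(\zeta n)^{2q}\sum_{\pi,\tau,\pi',\tau'}\mathrm{Wg}(\pi,\tau)\,\mathrm{Wg}(\pi',\tau')\,w(\pi,\pi')\,w'(\tau,\tau')\\
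&=\zeta^{2q}\Big(\sum_{\pi,\pi'}w(\pi,\pi')\,w'(\pi,\pi')+O(1/n)\Big)\\
&=\zeta^{2q}\Big((2q-1)!!+O\big(r(S)r(S')+1/n\big)\Big).
\end{aligned}$$
By (4), independence and $k^2\le n$, the error term has mean $O(k^{-2})$.

**Conclusion.** For $j\ge1$, the polynomial $\mathrm{He}_j$ has mean zero under a standard Gaussian. So $\mathbb E\,\mathrm{He}_j(x/\zeta)$ is zero for odd $j$ and is $O(k^{-2})$ for even $j\ge2$. All fixed moments of $x$ are $O(1)$, and $\eta=\zeta/n$. Equation (2) therefore gives
$$\|\Lambda_2\|^2=O(\zeta^2/k^2+\eta^2)=O(\zeta^2/k^2).$$
Finally, $\zeta/k\le\sigma^2k/n\le\sigma/\sqrt n$. ∎

### 5.2 Removing the Bias

The polynomial $L$ may take negative values. We therefore let Markov kernels act on signed measures, which we write as densities with respect to $\gamma$. Markov kernels do not increase the $L^1$ norm of a signed measure.

**Lemma 9.** *Let $K$ be reversible for $\gamma$, and let $Y\sim\gamma$ and $Y'\sim K(Y,\cdot)$. Let $p,\phi$ be polynomials and put $\Delta=\phi(Y)-\phi(Y')$. Suppose that $p(Y)-1$ and $\Delta$ have $L^r$ norm $O_r(\sigma)$ for every fixed $r$. Then $\mathrm{Steer}(K,\phi,p)$ maps the signed density $p$ to $p-(\mathrm{Id}-K)\phi$, up to $L^1$ error $n^{-\omega(1)}$.*

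*Proof.* Let $f$ be any measurable function with $|f|\le1$. Its integral after the move is
$$\langle f,p\rangle+\mathbb E\big[p(Y)\,\alpha(Y,Y')\,(f(Y')-f(Y))\big].$$
We have $p(Y)\alpha(Y,Y')=\Delta_+$ unless $p(Y)<\frac12$ or $\Delta>\frac12$. By Markov's inequality, this exception has probability $O_r(\sigma^r)$ for every $r$, which is $n^{-\omega(1)}$. On the exceptional event the two quantities differ by at most $|p(Y)|+|\Delta|$, which has bounded second moment. By Cauchy–Schwarz, replacing $p\alpha$ by $\Delta_+$ costs $n^{-\omega(1)}$, uniformly in $f$.

Exchanging $Y$ and $Y'$ preserves their joint law and negates $\Delta$. Hence
$$\mathbb E\big[\Delta_+(f(Y')-f(Y))\big]=\mathbb E\big[((-\Delta)_+-\Delta_+)f(Y)\big]=-\mathbb E[\Delta f(Y)]=-\langle f,(\mathrm{Id}-K)\phi\rangle.$$
∎

**Theorem 10.** *Let $\mathcal R$ be the Markov kernel formed by steps 2 and 3. It maps the signed density $L$ to the constant density $1$, up to $L^1$ error $n^{-\omega(1)}$.*

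*Proof.* We check the hypotheses of Lemma 9, uniformly over the $2M$ moves. Each $p$ is a convex combination of $L$, $\bar L$ and $1$. Theorem 8 and hypercontractivity give $\|p-1\|_r=O_r(\sigma)$.

Put $\mathcal D_i=\langle\phi_i,(\mathrm{Id}-K_i)\phi_i\rangle$. By (3), Lemma 7 and Theorem 8,
$$\mathcal D_1\le\frac{4n\|\Lambda_1\|^2}{M^2}=O(\sigma^2),\qquad\mathcal D_2\le\frac{n^2\|\Lambda_2\|^2}{M^2}=O(\sigma^2).$$

Let $e$ denote the location of a proposal: a pair of rows, a pair of columns, or an entry. Let $P_e$ average over the angle or the fresh entry at $e$. Each $P_e$ is an orthogonal projection, and $K_i$ is the average of the $P_e$. So $\mathcal D_i$ is the average of $\|\phi_i-P_e\phi_i\|^2$ over $e$.

Symmetry turns this average into a bound for every location. The polynomial $\Lambda_1$ is invariant under simultaneous permutations of rows and columns. The polynomial $\Lambda_2$ is invariant under separate ones. These symmetries commute with the kernels, so $\phi_1$ and $\phi_2$ inherit them. For $K_1$ the locations form two orbits of equal size, and for $K_2$ they form one. Therefore
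$$\|\phi_i-P_e\phi_i\|^2\le2\mathcal D_i\quad\text{for every }e.$$

Now condition on $e$, and also on the angle if $i=1$. Both $Y$ and $Y'$ have law $\gamma$, and $P_e\phi_i(Y)=P_e\phi_i(Y')$. Thus $\Delta$ has $L^2$ norm at most $2\|\phi_i-P_e\phi_i\|=O(\sigma)$. It is a polynomial of degree at most $D$ in independent Gaussians, so its $L^r$ norm is $O_r(\sigma)$. The same bound holds after removing the conditioning.

By Lemma 9 and (3), each move takes its own density $p$ to $p-\Lambda_i/M$, up to error $n^{-\omega(1)}$. So step 2 takes $L$ to $\bar L$, and step 3 takes $\bar L$ to $1$. The $2M$ errors add up to $n^{-\omega(1)}$. ∎

### 5.3 Indistinguishability

*Proof of Theorem 1.* Parts 1 and 2 follow from Lemma 6. Indeed $5\delta<\varepsilon$ and $\delta>\varepsilon/7$, and $\|G\|_F\le2n$ except with probability $e^{-n^2/2}$.

For part 3, let $f$ be a test. Then $\tilde f(Y)=\mathbb E_Hf(Y\circ H)$ is also a test. Flipping signs of entries preserves $\gamma$ and Hermite degree. Hence $\nu_\sigma\tilde f=\mathbb Ef(cG+\sigma S)$ and $\langle\tilde f,L^J_{\le D}\rangle=\langle f,L\rangle$. By Theorem 5, every test satisfies
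$$\big|\mathbb Ef(cG+\sigma S)-\langle f,L\rangle\big|\le n^{-B}\tag{5}$$
for large $n$.

Let $\mathcal Q$ be the kernel of one round. Apply (5) to the test $\mathcal Rf$, which runs steps 2 and 3 and then $f$. By Theorem 10, $\langle\mathcal Rf,L\rangle=\gamma f\pm n^{-\omega(1)}$. So every test satisfies
$$|\gamma\mathcal Qf-\gamma f|\le2n^{-B}\tag{6}$$
for large $n$.

Finally let $\bar f=\frac1T\sum_{t=0}^{T-1}\mathcal Q^tf$. This is the test that runs a random number of rounds and then $f$. Telescoping and applying (6) to $\bar f$ gives
$$|\gamma\mathcal Q^Tf-\gamma f|=T\,|\gamma\mathcal Q\bar f-\gamma\bar f|\le2Tn^{-C-3}\le n^{-C},$$
since $T\le n^2$. The law of $A$ is $\gamma\mathcal Q^T$. ∎

## 6 Consequences

Throughout this section we assume Conjecture 2.

### 6.1 Random Features

**Corollary 11.** *Fix $\varepsilon$ and $C$, and let $d\le m\le d^{O(1)}$. There is an efficiently samplable $m\times d$ matrix that tests distinguish from a Gaussian one with advantage at most $d^{-C}$. With high probability, a circuit of size $O(md^{1/2+\varepsilon})$ applies it up to error $\exp(-d^{\Omega(1)})$.*

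*Proof.* Stack $\lceil m/d\rceil$ independent $d\times d$ matrices from Theorem 1, and keep $m$ rows. Replace the blocks by Gaussian ones one at a time. The advantage grows by a factor $\lceil m/d\rceil$, which a larger constant in Theorem 1 absorbs. ∎

A test may contain any data set of polynomial size. It may train a model on the features, choose inputs after inspecting the weights, and measure the resulting error. So every efficiently checkable guarantee for Gaussian features carries over, with an additive loss of $d^{-C}$ in probability.

### 6.2 Random Rotations

**Corollary 12.** *Theorem 1 also holds with Haar measure on $O(n)$ in place of $\gamma$, with approximation error $\exp(-n^{\Omega(1)})$.*

*Proof.* Let $\Gamma$ be an $m\times r$ Gaussian matrix with $r=\lfloor m/100\rfloor$. Then $X=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ is a uniform orthonormal frame. Let $E$ consist of the first $r$ columns of the identity, and consider the block reflector
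$$F=\mathrm{Id}-(E-X)Z^{-1}(E-X)^\top,\qquad Z=\mathrm{Id}-X^\top E.$$
We have $(E-X)^\top E=Z$ and $(E-X)^\top(E-X)=Z+Z^\top$. So $FE=X$ and $F$ is orthogonal. If $O_{m-r}$ is an independent Haar matrix, then $O_m=F(\mathrm{Id}_r\oplus O_{m-r})$ is Haar. Start this recursion at $m=n$, and use a dense Haar matrix once $m\le\sqrt n$. There are $O(\log n)$ levels.

Gaussian singular value bounds (Davidson and Szarek, 2001) show that, with probability $1-e^{-\Omega(m)}$, the singular values of $\Gamma/\sqrt m$ lie in $[0.85,1.15]$ and $\|E^\top\Gamma\|_{\rm op}\le\sqrt m/4$. Then $\Gamma^\top\Gamma/m-\mathrm{Id}$ and $X^\top E$ have operator norm below $\frac13$. Truncate the power series for the inverse square root and for $Z^{-1}$ after $n^\varepsilon$ terms. This applies $F$ up to error $e^{-\Omega(n^\varepsilon)}$, using $O(n^{2\varepsilon})$ products with $\Gamma$ and $\Gamma^\top$.

Now take each $\Gamma$ from the first $r$ columns of a matrix given by Theorem 1, with a larger $C$. Reversing a circuit computes the transpose at comparable size. Near the region above, $F$ is a Lipschitz function of $\Gamma$, so the errors remain $\exp(-n^{\Omega(1)})$. If a singular value condition or an error bound fails, output the identity. The singular value conditions can be tested, so replacing one level at a time bounds the total advantage by $n^{-C}$. The size is $n^{3/2+O(\varepsilon)}$, and rescaling $\varepsilon$ finishes the proof. ∎

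### 6.3 Learning Fast Transforms

Le Magoarou and Gribonval (2016) and Dao et al. (2019), among others, learn a fast transform $\hat W$ that approximates a given matrix $W$. On isotropic inputs the root mean squared error is $\|W-\hat W\|_F$, and the zero map achieves $\|W\|_F$. We show that improving on the zero map is hard, even if the learner may use any linear architecture and almost $\sqrt n$ times more gates than the target.

**Corollary 13.** *For all $\varepsilon\in(0,\frac12)$ and $\kappa\in(0,1)$ there is $b>0$ such that no polynomial-time algorithm solves the following problem. The input is within Frobenius distance $\exp(-n^{\varepsilon/7})$ of a matrix $W$ that has a circuit of size $n^{3/2+\varepsilon}$ and satisfies $\|W\|_F\ge1$. With probability $\frac12$, the output must be a circuit of size at most $bn^2/\log n$ whose matrix satisfies $\|W-\hat W\|_F\le(1-\kappa)\|W\|_F$.*

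*Proof.* Let $s=\lfloor bn^2/\log n\rfloor$. Given $Y$, run the learner. Accept if it returns a circuit of size at most $s$ with $\|Y-\hat W\|_F\le(1-\kappa/2)n$.

The Frobenius norm can be tested, so $\|A\|_F=(1+o(1))n$ with probability $1-o(1)$. Thus we accept $A$ with probability at least $\frac12-o(1)$. It remains to show that we accept $G$ with probability $o(1)$.

There are $\exp(O(s\log n))$ wirings of $s$ gates. For a fixed wiring, the entries of $\hat W$ are polynomials of degree at most $s$ in $2s$ coefficients. If we accept and $\|G\|_F\le2n$, these entries lie in $[-3n,3n]$. Round them down to multiples of $1/n$, which moves $\hat W$ by at most $1$. The rounded matrix is determined by the signs of $O(n^4)$ polynomials.

A family of $N\ge v$ polynomials of degree at most $s$ in $v$ variables has $O(sN/v)^v$ sign patterns (Warren, 1968; Pollack and Roy, 1993). So there are $\exp(O(s\log n))=\exp(O(bn^2))$ rounded matrices. Any fixed matrix is within $(1-\kappa/3)n$ of $G$ with probability $\exp(-\Omega_\kappa(n^2))$, by the lower tail of the $\chi^2$ distribution. For small $b$, a union bound gives $o(1)$. This contradicts Theorem 1. ∎

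## 7 Summary

Under the planted clique conjecture, Gaussian and Haar matrices can be replaced in any efficient algorithm by matrices that cost $n^{3/2+\varepsilon}$ to apply. The same construction shows that a linear map can be very compressible while no efficient learner can compress it. The proof plants Hadamard patches and removes their bias at a cost comparable to that of the patches themselves.

Two questions remain open. The first is whether a standard assumption gives cost $n^{1+\varepsilon}$. Our saving is governed by the side length of a patch, and planted cliques become easy to find at size $\sqrt n$, so this appears to need a different source of hardness. The second is whether the sampler can be made as fast as the circuit it produces.
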